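\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{The Limits of Distance-based Change-point Detection\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
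\maketitle

\begin{abstract}
Many nonparametric change-point methods see the data only through interpoint distances. When a distance misses some type of change in high dimensions, the usual remedy is to design another one. We determine how far this can go. We consider all tests based on an arbitrary function of each pair of observations, chosen before seeing the data and recorded with $b$ bits. Suppose that there are $n\le p$ independent observations in $\R^p$, and that the change has size $\lambda\le1/4$ and affects $s\le p/(2k)$ unknown disjoint groups of $k$ coordinates, with $k$ fixed. For laws with small independent blocks, with the size measured by sign moments, and for $b$ between $\log_2(p+1)$ and any fixed power of $\log p$, the best distance combined with the best test has the detection boundary
\[
n\lambda^2\approx\min\Big\{\frac{p^{k/2}}{s},\ \max\Big(1,\frac{(p/n)^k}{s}\Big)\Big\},
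\]
up to logarithmic factors. In particular, a dense change of fixed size and order $k\ge3$, which is detectable from $O(\log p)$ raw observations, requires about $p^{(k-1)/(k+1)}$ observations whatever the distance. The lower bound also holds, with no restriction on precision, for all graph-based tests that use only the ordering of the distances. For $n\le p^{1/2}$ the boundary is attained by an energy statistic built on the Hamming distance between sign vectors. The remaining range is covered by coordinate sketches that vary from pair to pair. The main tool is a lower bound technique for summaries that overlap in the observations they use.
\end{abstract}

\noindent\textbf{Keywords:} Communication constraints, Energy distance, Graph-based tests, High dimensionality, Minimax testing.

\section{Introduction}

Interpoint distances are the basic ingredient of many nonparametric procedures for detecting a change in distribution. Examples are the energy statistic of \cite{MJ}, the kernel method of \cite{arlot}, and the graph-based scans of \cite{CZ} and \cite{CC}. In a fixed dimension, a distance of strong negative type separates any two distributions with finite first moments, so little seems to be lost by reducing the data to their distance matrix.

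The picture is different in high dimensions. \cite{CZ21} and \cite{ZS} showed that, for small samples, the Euclidean energy distance responds mainly to means and to traces of covariance matrices. \cite{YZ} found the sample sizes at which isotropic kernel statistics begin to respond to higher moments. These findings prompted the design of new distances. \cite{CWZ} based a change-point procedure on a generalized Euclidean distance, which adds up distances over small groups of coordinates and detects changes in the marginal laws of those groups. See \cite{GBG} for a more recent proposal based on pairwise distances.

Each of these negative results concerns particular distances and statistics, and leaves open the possibility that a better design would succeed. \cite{CZ21} conjectured, informally, that distance and kernel metrics face an intrinsic obstacle in capturing all differences between high-dimensional laws. \citet[Section~5]{CWZ} asked how the coordinates should best be grouped and whether a grouping can fully capture homogeneity. They gave an answer for graphical models whose graph is known.

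This paper studies these questions when the relevant groups are unknown, and optimizes over the distance and the test together. The distance may be any measurable function of two observations. We require that it be chosen before seeing the data and that it be recorded with finite precision or used only through comparisons. Our contributions are as follows.
\begin{enumerate}
\item We prove a lower bound for all such distances and all tests (Theorem~\ref{thm:main}). Let $n\le p$, and let a product law acquire interactions of strength $\lambda\le1/4$ in $s\le p/(2k)$ random disjoint groups of $k$ coordinates. With $b$ bits per pair, the average power exceeds the size by at most
\[
C_k\,sn\lambda^2\Big\{\Big(\frac{nb}{p}\Big)^{k}+\Big(\frac{b+\log p}{p}\Big)^{k/2}\Big\}.
\]
Similar bounds follow for location estimators and for graph-based tests with exact distances.

\item We give two procedures that, between them, attain the resulting detection boundary up to logarithmic factors, over a class of laws with unknown block dependence (Theorems~\ref{thm:upper} and \ref{thm:boundary}). The boundary changes form at $n=p^{1/2}$. Below this sample size, a coordinatewise distance is optimal up to logarithmic factors for every fixed $k$.

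\item We obtain a precise form of the conjectured obstacle (Table~\ref{tab}). Within this class, dense changes of order one or two and of fixed size are detectable from a bounded number of observations. From order three on, every distance recorded with polylogarithmically many bits needs polynomially many observations, although logarithmically many raw observations suffice.
\end{enumerate}

The closest lower bounds come from inference under communication constraints \citep{shamir,BGMNW,DS,ACT} and from the hidden hypermatching problem \citep{VY}, whose hard instances resemble ours. There, each message is computed from the data of one party and different parties hold disjoint data, so the likelihood of the messages factorizes. The entries of a distance matrix overlap, and there is no such factorization. The overlap also changes the answer, since it is the source of the term $p^{-k/2}$ above. Protocols in which small coalitions of parties pool their inputs have been studied in cryptography \citep{KMS}, but we know of no statistical detection boundary for them. We borrow from \cite{BGKL} the idea of running a simultaneous protocol on many combinations of inputs at once. Our treatment of a single pair is related to the Fourier growth bounds for two-party protocols of \cite{GRT} and \cite{GSTW}; the latter also use martingales. What is needed beyond these ideas is to allow a message that sees both observations, and to sum over $n^2$ pairs at the cost of only a factor $n$.

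\emph{Notation.} Write $[p]=\{1,\dots,p\}$. The Euclidean, Frobenius and $L^q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^q}$. All maps are Borel measurable. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Distance-based procedures}

\subsection{Generalized Euclidean distances}
Given groups $\mathcal S_1,\mathcal S_2,\ldots\subseteq[p]$ and a distance $\rho_j$ of negative type for each group, \cite{CWZ} use
\begin{equation}\label{eq:gamma}
\gamma(x,y)=\Big\{\sum_j\rho_j(x_{\mathcal S_j},y_{\mathcal S_j})\Big\}^{1/2}.
\end{equation}
Their scan statistic, its studentization and its permutation calibration are all functions of the matrix $(\gamma(X_i,X_{i'}))$. The next definition keeps only this feature.

\subsection{Pairwise procedures}
\begin{definition}\label{def:pair}
Let $b\ge1$. A \emph{$b$-bit pairwise procedure} consists of maps $\kappa_{ii'}$, $1\le i<i'\le n$, from $\R^p\times\R^p$ to a set with at most $2^b$ elements, and a decision that depends on $X_1,\dots,X_n$ only through the values $\kappa_{ii'}(X_i,X_{i'})$. The maps and the decision may use a common random variable that is independent of the data.
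\end{definition}

The maps need not be symmetric, additive over coordinates or of negative type, and the decision is not restricted computationally. The definition includes the following examples.
\begin{itemize}
\item Any method applied to a distance or kernel matrix stored with $b$ bits per entry. Bandwidth selection from that matrix, spectral methods and permutation tests are allowed.
\item Any combination of $R$ such matrices, with $Rb$ in place of $b$.
\item Distances computed from random projections, from random subsets of coordinates, or on random subsets of pairs, as in the computational surrogates of \cite{CWZ}.
\end{itemize}

Recording a number in $[0,p^C]$ to within $p^{-C}$ takes $O(\log p)$ bits. Some restriction of this kind is unavoidable. If $\iota:\R^p\to[1,2]$ is a Borel injection, then $\iota(x)+\iota(y)$ for $x\ne y$ defines a metric whose exact values on three distinct points reveal those points.

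\begin{definition}
An \emph{ordinal test} uses a fixed symmetric function $\rho:\R^p\times\R^p\to\R$, and depends on the data only through the ordering, including ties, of the exact values $\rho(X_i,X_{i'})$, $i<i'$.
\end{definition}

Tests built on minimum spanning trees, nearest-neighbor graphs or ranks of distances are ordinal. Neither definition covers a distance that is learned from the raw sample, or one applied after a transformation that depends on the whole sample, such as pooled coordinatewise ranks.

\section{High-dimensional change-point detection}

\subsection{Problem statement}
For $x\in\R^p$, let $\eps_j(x)=1$ if $x_j>0$ and $\eps_j(x)=-1$ otherwise. For $T\subseteq[p]$ put $\chi_T(x)=\prod_{j\in T}\eps_j(x)$. Fix integers $d\ge k\ge1$. Let $\cP$ be the class of laws on $\R^p$ whose coordinates split into independent blocks of size at most $d$ and which, if $k\ge2$, satisfy $\E\eps_j=0$ for all $j$. The blocks are unknown and depend on the law.

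Given independent observations $X_1,\dots,X_n$, we test
\begin{align*}
H_0&:\ X_1,\dots,X_n\sim F\ \text{ for some }F\in\cP,\\
H_1&:\ X_1,\dots,X_\nu\sim F,\quad X_{\nu+1},\dots,X_n\sim G\ \text{ for some }F,G\in\cP,\ \ n/4\le\nu\le 3n/4,
\end{align*}
where under $H_1$ there are disjoint sets $T_1,\dots,T_s$ of size $k$ with
\begin{equation}\label{eq:signal}
|\E_F\chi_{T_l}-\E_G\chi_{T_l}|\ge\lambda,\qquad l=1,\dots,s.
\end{equation}
We call $k$ the order of the change, and call the change dense when $s\asymp p$. The risk of a test $\varphi$ is $\sup_{H_0}\E\varphi+\sup_{H_1}\E(1-\varphi)$. Let $\cR_b$ be the infimum of the risk over $b$-bit pairwise tests, and $\cR_{\rm raw}$ the infimum over all tests.

\begin{assumption}\label{ass}
$8\le n\le p$, \ $1\le s\le p/(2k)$ \ and \ $0<\lambda\le1/4$.
\end{assumption}

\subsection{A lower bound for all distances}
The lower bound holds for a simple family of changes, which need not involve signs. Let $F_0$ be any law on $\R$, let $F=F_0^{\otimes p}$, and let $g:\R\to[-1,1]$ satisfy $\int g\,dF_0=0$. For $\theta=(T_l,w_l)_{l\le s}$, with disjoint $k$-sets $T_l$ and $w_l\in\{-1,1\}$, define $G_\theta$ by
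\begin{equation}\label{eq:G}
\frac{dG_\theta}{dF}(x)=\prod_{l=1}^s\Big\{1+\lambda w_l\prod_{j\in T_l}g(x_j)\Big\}.
\end{equation}
The laws $F$ and $G_\theta$ have the same marginals of dimension less than $k$. For $k\ge2$, uniform $F_0$ on $[0,1]$ and $g(x)=1-2x$, each factor is a Farlie--Gumbel--Morgenstern copula density.

We draw $\theta$ as follows. Fix $k$ disjoint classes of $\lfloor p/k\rfloor$ coordinates each. For $l=1,\dots,s$ in turn, form $T_l$ by choosing uniformly one unused coordinate from each class, and let $w_l$ be an independent uniform sign. Write $\E_0$ for expectation when all observations have law $F$. Write $\bar\E_\nu$ for expectation when $\theta$ is drawn in this way and the law changes from $F$ to $G_\theta$ after time $\nu$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every $b$-bit pairwise test $\varphi$ satisfies, for every $\nu$,
\begin{equation}\label{eq:main}
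|\bar\E_\nu\varphi-\E_0\varphi|\le\epsilon_b:=C_k\,sn\lambda^2\Big\{\Big(\frac{nb}{p}\Big)^{k}+\Big(\frac{b+\log p}{p}\Big)^{k/2}\Big\},
\end{equation}
where $C_k$ depends only on $k$. The test may depend on $F_0$, $g$, $k$, $s$, $\lambda$ and $\nu$.
\end{theorem}

The proof is in Section~\ref{app:main}. The difficulty is that a few post-change observations together determine $\theta$. One therefore cannot condition on the other observations and regard one row of the distance matrix as a summary chosen without knowledge of $\theta$. Instead we add one factor of \eqref{eq:G} at a time, and simulate each tilted observation by selecting one of two untilted candidates. The distance matrix of all the candidates then does not depend on the new group, which enters only through the selection.

\begin{corollary}\label{cor:ordinal}
Under Assumption~\ref{ass}, every ordinal test satisfies
\[
\bar\E_\nu\varphi-\E_0\varphi\le C_k(\log p)^k\,sn\lambda^2\big\{(n/p)^k+p^{-k/2}\big\}+1/p .
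\]
\end{corollary}

When $\epsilon_b$ is small, the location cannot be estimated much better than by guessing.

\begin{corollary}\label{cor:location}
Under Assumption~\ref{ass}, let $\nu$ be uniform on a set $\mathcal N\subseteq[n-1]$ and independent of $\theta$. Every $b$-bit pairwise estimator $\widehat\nu$ satisfies $P(|\widehat\nu-\nu|\le h)\le(2h+1)/|\mathcal N|+\epsilon_b$ for all $h\ge0$.
\end{corollary}

\begin{remark}\label{rem:r}
The bound extends to $b$-bit functions of $r$ observations at a time, for fixed $r\ge2$, such as the angles of triangles when $r=3$. In \eqref{eq:main}, replace $nb$ by $n^{r-1}b$ and $b+\log p$ by $n^{r-2}b+\log p$, and let the constant depend on $r$. This is verified at the end of Section~\ref{app:main}.
\end{remark}

\subsection{Power analysis}\label{sec:power}
We describe two pairwise tests. Both use the fact that, with $n_0=\lfloor n/4\rfloor$, the first $n_0$ observations precede the change and the last $n_0$ follow it.

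\paragraph{The energy test.} Let $\chi(x)=(\chi_T(x))_{|T|=k}$ and $Y_i=\chi(X_i)-\chi(X_{n+1-i})$. The test rejects when
\begin{equation}\label{eq:U}
U=\frac1{n_0(n_0-1)}\sum_{1\le i\ne i'\le n_0}\langle Y_i,Y_{i'}\rangle\ \ge\ C_0\,\frac{p^{k/2}}n.
\end{equation}
This is a quadratic statistic of the type used by \cite{CQ}. It is an unbiased estimator of half the energy distance for $\|\chi(x)-\chi(y)\|^2$, which is $\gamma^2$ in \eqref{eq:gamma} with all $k$-sets as groups. If $H=H(x,y)$ is the number of coordinates with $\eps_j(x)\ne\eps_j(y)$, then
\[
\langle\chi(x),\chi(y)\rangle=\sum_{j=0}^k(-1)^j\binom Hj\binom{p-H}{k-j}.
\]
Hence, for every $k$, the test uses only the Hamming distances $H(X_i,X_{i'})$. It needs $\log_2(p+1)$ bits per pair and $O(n^2p)$ operations.

\paragraph{The sketching test.} Let $n_1=\lceil C_1\lambda^{-2}\log p\rceil$. Form $\lfloor n_0/n_1\rfloor$ disjoint batches, each containing $n_1$ of the first $n_0$ observations and $n_1$ of the last $n_0$. For each batch, independently, draw a uniform subset $\{j_1,\dots,j_{n_0}\}$ of $[p]$. For each $X_i$ in the batch and each $l\le n_0$, record the one-coordinate Hamming distance
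\[
\mathbf 1\{\eps_{j_l}(X_i)\ne\eps_{j_l}(X_{n_0+l})\}.
\]
This uses at most one bit per pair. For every $k$-set $T$ inside the subset, these bits determine the values $\chi_T(X_i)$ in the batch up to a common sign. They therefore determine the absolute difference between the averages of $\chi_T$ over the early and the late half of the batch. The test rejects if any such difference is at least $\lambda/2$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\alpha\in(0,1/2)$. There are constants $C_0,C_1,C$, depending only on $(k,d,\alpha)$, such that
\begin{enumerate}
\item[(i)] the energy test has risk at most $\alpha$ if $n\lambda^2\ge Cp^{k/2}/s$;
\item[(ii)] the sketching test has risk at most $\alpha$ if $n\lambda^2\ge C\max\{1,(p/n)^k/s\}\log p$.
\end{enumerate}
\end{theorem}

\subsection{The detection boundary}
Define
\[
\psi=\min\Big\{\frac{p^{k/2}}s,\ \max\Big(1,\frac{(p/n)^k}s\Big)\Big\},\qquad
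\psi_{\rm raw}=\min\Big\{\frac{p^{k/2}}s,\ 1\Big\}.
\]

\begin{theorem}\label{thm:boundary}
Let Assumption~\ref{ass} hold, let $\alpha\in(0,1/2)$ and let $b\ge\log_2(p+1)$. There are $c,C>0$, depending only on $(k,d,\alpha)$, such that
\begin{enumerate}
\item[(i)] $\cR_b\ge1-\alpha$ if $n\lambda^2\le c\,\psi/b^k$, and $\cR_b\le\alpha$ if $n\lambda^2\ge C\psi\log p$;
\item[(ii)] $\cR_{\rm raw}\ge1-\alpha$ if $n\lambda^2\le c\,\psi_{\rm raw}$, and $\cR_{\rm raw}\le\alpha$ if $n\lambda^2\ge C\psi_{\rm raw}\log p$.
\end{enumerate}
\end{theorem}

Part (ii) follows from standard arguments \citep[see][]{IS} and is included as a benchmark. For polylogarithmic $b$, reducing the data to distances multiplies the required value of $n\lambda^2$ by
\[
\frac{\psi}{\psi_{\rm raw}}=\max\Big\{1,\ \frac{\min(p^{1/2},\,p/n)^k}{s}\Big\},
\]
up to logarithmic factors. If $n\le p^{1/2}$, then $\psi=p^{k/2}/s$. In this range, no choice of groups, kernel or graph, and no statistic, improves on \eqref{eq:U} by more than a power of $\log p$ in the minimax sense. Table~\ref{tab} gives the sample sizes for a change of fixed size.

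\begin{table}[ht]\centering
\caption{Sample size necessary and sufficient for detection, up to powers of $\log p$, for fixed $\lambda\le1/4$ and polylogarithmic $b\ge\log_2(p+1)$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & any fixed $k\ge3$\\
\midrule
Raw data, any $s$ & $1$ & $1$ & $1$ & $1$ & $1$\\
Best distance, $s\asymp p$ & $1$ & $1$ & $p^{1/2}$ & $p^{3/5}$ & $p^{(k-1)/(k+1)}$\\
Best distance, $s=1$ & $p^{1/2}$ & $p^{2/3}$ & $p^{3/4}$ & $p^{4/5}$ & $p^{k/(k+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Incorporating graph information}
If the affected groups are known, they can be built into the distance, as proposed by \cite{CWZ}.

\begin{proposition}\label{prop:known}
Let Assumption~\ref{ass} hold, and suppose that $T_1,\dots,T_s$ in \eqref{eq:signal} are given. A test based on the distance $\sum_{l\le s}\mathbf 1\{\chi_{T_l}(x)\ne\chi_{T_l}(y)\}$ has risk at most $\alpha$ if $n\lambda^2\ge Cs^{-1/2}$, where $C$ depends only on $(k,d,\alpha)$.
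\end{proposition}

Consider a dense change of order three and fixed size. A bounded number of observations suffices for the graph-guided distance, and $O(\log p)$ suffice for a search over all triples in the raw data. Without the graph, every distance of polylogarithmic precision needs about $p^{1/2}$. Thus the property that an energy distance vanishes only for equal laws gives no comparable guarantee of power. To avoid the polynomial cost, a method must be given the groups, use many more bits per pair, or return to the coordinates. The sparse random projections of \cite{CXZ} are an example of the last option.

\section{Future directions}
We have found the detection boundary for the best distance up to powers of $b$ and $\log p$, and we have not determined those powers. The proof also uses the fact that all pairwise maps are fixed in advance. It would be useful to know whether the same boundary holds when each map may be chosen after seeing earlier distances, or when the distance is applied to pooled ranks. Finally, we do not know whether the bound of Remark~\ref{rem:r} is sharp for $r\ge3$.

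\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{app:main} proves the lower bound and Section~\ref{app:upper} the upper bounds. Section~\ref{app:cons} derives the detection boundary and the corollaries. Three auxiliary lemmas are proved in Section~\ref{app:tech}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In this section constants depend only on $k$, and $L=b+\log p$. By conditioning on the common random variable, we may assume that the maps are deterministic and that $\varphi$ is a $[0,1]$-valued function of their values.

We use vectors with $km$ entries, arranged in $k$ consecutive classes of $m$. For such a vector $v$, let $v^c_j$ be the $j$th entry of class $c$. For $J\subseteq[k]$ and $a\in[m]^J$, write
\[
v[a]=\prod_{c\in J}v^c_{a_c},
\]
with $v[a]=1$ if $J$ is empty. Then $\sum_{a\in[m]^J}v[a]^2\le\|v\|^{2|J|}$. The restriction of $T\in[m]^k$ to $J$ is denoted by $T_J$.

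The main step bounds the effect of adding one group.

\begin{proposition}\label{prop:step}
Let $n\le p$ and $km\le p$. Consider $n$ independent observations in standard Borel spaces and a set $I\subseteq[n]$ of positions. Suppose that each observation at a position in $I$ includes a vector $\eps$ that is uniform on $\{-1,1\}^{km}$. For $T\in[m]^k$, let $\beta_T(r)$ be the expectation of a $b$-bit pairwise test when the law of each of these observations is multiplied by $1+r\eps[T]$. Then, for $|r|\le1/4$,
\begin{equation}\label{eq:step}
\Big|\sum_{T\in[m]^k}\beta_T''(r)\Big|\le Cn\big(nb+\sqrt{Lm}\big)^k .
\end{equation}
\end{proposition}

We need three lemmas. The first is an exponential-moment version of the familiar fact that relative entropy controls sequential conditional biases \citep[compare][]{marton}.

\begin{lemma}\label{lem:drift}
Let $\eps$ be uniform on $\{-1,1\}^N$, and let $M$ be a random variable with at most $2^B$ values, $B\ge1$. Put $v_j=\E[\eps_j\mid M,\eps_1,\dots,\eps_{j-1}]$. Then $\E\|v\|^{2l}\le CB^l$ for $0\le l\le k$.
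\end{lemma}

\begin{lemma}\label{lem:dec}
Let $X$ and $Y$ be independent, and let $\kappa=\kappa(X,Y)$ take at most $2^b$ values. The conditional law of $(X,Y)$ given $\kappa$ has a density $D_\kappa$ with respect to the product of its marginals, and $P\{D_\kappa(X,Y)>\delta^{-2}\}\le2^{b+1}\delta$ for every $\delta>0$.
\end{lemma}

\begin{lemma}\label{lem:chaos}
Let $\xi$ be a martingale difference sequence of length $km$ with entries bounded by $2$ in absolute value. For $K\subseteq[k]$, real numbers $(\tau_a)_{a\in[m]^K}$ and $q\ge2$,
\[
\Big\|\sum_a\tau_a\,\xi[a]\Big\|_{L^q}\le(C\sqrt q)^{|K|}\|\tau\|.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Condition on the observations outside $I$ and treat them as constants.

\medskip\noindent\emph{Step 1: two candidates for each position.}
For each $i\in I$, draw two candidates $X_{i+}$ and $X_{i-}$ from the untilted law, all independently. We index candidates by $t$ and $u$, and write $\eps_t$ for the sign vector of $X_t$. The symbols $X_{-t}$ and $X_{-tu}$ denote all the candidates other than those indicated. Let $M$ list the values of the maps $\kappa_{ii'}$ for all pairs of positions and all choices of candidates at those positions. We use two properties of $M$.
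\begin{enumerate}
\item[(M1)] Given $X_{-t}$, it takes at most $2^B$ values, where $B=2nb$.
\item[(M2)] Let $t$ and $u$ be at different positions. Given $X_{-tu}$, the list $M$ consists of a function of $X_t$, a function of $X_u$, and a function of $(X_t,X_u)$ with at most $2^b$ values.
\end{enumerate}

A vector $\eta\in\{-1,1\}^I$ selects one candidate at each position. The value of the test on the selected sample is a function $\Phi_M(\eta)\in[0,1]$ of $M$ and $\eta$. Extend $\Phi_M$ to the multi-affine function on $[-1,1]^I$ given by $\Phi_M(z)=\E_\eta\Phi_M(\eta)$, where the $\eta_i$ are independent with means $z_i$.

Put $\Delta_{T,i}=\eps_{i+}[T]-\eps_{i-}[T]$ and $\Delta_T=(\Delta_{T,i})_{i\in I}$. For $|r|\le1/4$, the vector $r\Delta_T$ lies in $[-1/2,1/2]^I$. Since $\E\eps_{i\pm}[T]=0$, every bounded $f$ satisfies
\[
\E\Big[\frac{1+r\Delta_{T,i}}2f(X_{i+})+\frac{1-r\Delta_{T,i}}2f(X_{i-})\Big]=\E\big[(1+r\eps_{i+}[T])f(X_{i+})\big].
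\]
Selection with means $r\Delta_T$ thus produces independent observations with the tilted laws. Hence $\beta_T(r)=\E\Phi_M(r\Delta_T)$.

Fix $r$ and put $\sigma_{ii',T}=\partial_i\partial_{i'}\Phi_M(r\Delta_T)$ for $i\ne i'$. Then $\beta_T''(r)=\sum_{i\ne i'}\E[\sigma_{ii',T}\Delta_{T,i}\Delta_{T,i'}]$, and so
\begin{equation}\label{eq:Z}
\Big|\sum_T\beta_T''(r)\Big|\le\sum_{t,u}\E|Z_{tu}|,\qquad Z_{tu}=\sum_T\sigma_{ii',T}\,\eps_t[T]\,\eps_u[T].
\end{equation}
Here $(t,u)$ ranges over ordered pairs of candidates at distinct positions, which we always call $i$ and $i'$. Let $\cG_{tu}$ be the $\sigma$-field generated by $(M,X_{-tu})$. Because $\Phi_M$ is multi-affine, $\partial_i\partial_{i'}\Phi_M(z)$ does not depend on $z_i$ or $z_{i'}$. Therefore $\sigma_{ii',T}$ is $\cG_{tu}$-measurable.

\medskip\noindent\emph{Step 2: a stable bound for the second derivatives.}
Let the signs $\eta_i$ be independent with means $\zeta_i\in[-3/4,3/4]$. In the orthonormal basis of products of the standardized $\eta_i$, the coefficient of $\Phi_M(\eta)$ at $\{i,i'\}$ is $\{(1-\zeta_i^2)(1-\zeta_{i'}^2)\}^{1/2}\partial_i\partial_{i'}\Phi_M(\zeta)$. As $\var_\eta\Phi_M(\eta)\le1/4$, Bessel's inequality gives
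\[
\sum_{i\ne i'}\{\partial_i\partial_{i'}\Phi_M(\zeta)\}^2\le\tfrac12(16/7)^2<3 .
\]
For $z\in[-1/2,1/2]^I$, define
\[
S_{ii'}(z)=\E_\zeta\{\partial_i\partial_{i'}\Phi_M(\zeta)\}^2,
\]
where now the $\zeta_l\in\{-3/4,3/4\}$ are independent with means $z_l$. We have $\sum_{i\ne i'}S_{ii'}(z)\le3$, and Jensen's inequality gives $S_{ii'}(z)\ge\{\partial_i\partial_{i'}\Phi_M(z)\}^2$. Each value of $\zeta_l$ has probability in $[1/6,5/6]$. Consequently, changing one coordinate of $z$ changes each $S_{ii'}(z)$ by a factor of at most $5$.

For $J\subseteq[k]$ and $a\in[m]^J$, let
\[
A_{ii'}(a)=\Big\{\sum_{T:\,T_J=a}S_{ii'}(r\Delta_T)\Big\}^{1/2},\qquad R_i(a)=\Big\{\sum_{i'\ne i}A_{ii'}(a)^2\Big\}^{1/2}.
\]
Then $A_{ii'}(a)$ is symmetric in $i,i'$ and $\cG_{tu}$-measurable, and $\sum_iR_i(a)^2\le3m^{k-|J|}$. From now on we omit terms with $A_{ii'}(a)=0$, so that all denominators are positive. By the Cauchy--Schwarz inequality,
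\begin{equation}\label{eq:schur}
\sum_{i'\ne i}A_{ii'}(a)\frac{R_{i'}(a)}{R_i(a)}\le\sqrt3\,m^{(k-|J|)/2}.
\end{equation}
The ratio $R_{i'}(a)/R_i(a)$ need not be $\cG_{tu}$-measurable. Let $W_{ii'}(a)$ be the same ratio computed after setting $\Delta_{T,i}=\Delta_{T,i'}=0$ for all $T$. It is $\cG_{tu}$-measurable, and the stability of $S$ gives
\begin{equation}\label{eq:W}
\frac1{25}\,\frac{R_{i'}(a)}{R_i(a)}\le W_{ii'}(a)\le25\,\frac{R_{i'}(a)}{R_i(a)} .
\end{equation}

\medskip\noindent\emph{Step 3: one pair of candidates.}
For each candidate $t$, define $v_t\in[-1,1]^{km}$ by
\[
v_{t,j}=\E[\eps_{t,j}\mid X_{-t},M,\eps_{t,1},\dots,\eps_{t,j-1}].
\]
By (M1) and Lemma~\ref{lem:drift}, applied conditionally on $X_{-t}$,
\begin{equation}\label{eq:v}
\E\|v_t\|^{2l}\le CB^l,\qquad 0\le l\le k .
\end{equation}

Fix $t,u$ and write $\cG=\cG_{tu}$. The vector $v_t$ depends on $X_u$, and $v_u$ depends on $X_t$. We remove this dependence by resampling. Given all the candidates, draw independently $X_u'$ from the conditional law of $X_u$ given $(\cG,X_t)$, and $X_t'$ from the conditional law of $X_t$ given $(\cG,X_u)$. Let $V$ be $v_t$ evaluated with $X_u'$ in place of $X_u$, and let $V'$ be $v_u$ evaluated with $X_t'$ in place of $X_t$. Given $\cG$, each of the pairs $(X_t,X_u')$ and $(X_t',X_u)$ has the same law as $(X_t,X_u)$. In particular,
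\begin{equation}\label{eq:same}
\E\big[V[a]^2\mid\cG\big]=\E\big[v_t[a]^2\mid\cG\big],\qquad \E\big[V'[a]^2\mid\cG\big]=\E\big[v_u[a]^2\mid\cG\big].
\end{equation}

Let $\widetilde P_\cG$ be the law under which the two pairs $(X_t,X_u')$ and $(X_t',X_u)$ are independent, each with its conditional law given $\cG$. Given $X_{-tu}$ and the first two functions in (M2), the candidates $X_t$ and $X_u$ are independent. Lemma~\ref{lem:dec}, applied to the third function, shows that the law of $(X_t,X_u)$ given $\cG$ has a density $D$ with respect to the product of its marginals, with
\begin{equation}\label{eq:D}
P(D>\delta^{-2})\le2^{b+1}\delta .
\end{equation}
Under both the true law and $\widetilde P_\cG$, the variable $X_u'$ is generated from $X_t$, and $X_t'$ from $X_u$, by the same kernels. So $D$ is also the density of the true conditional law of all four variables with respect to $\widetilde P_\cG$.

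Under $\widetilde P_\cG$, consider the filtration that starts from $(X_u',X_t')$ and reveals $(\eps_{t,j},\eps_{u,j})$ at step $j$. Given the past, these two signs are independent, with predictable means $V_j$ and $V_j'$. Hence
\[
\xi_j=\eps_{t,j}\eps_{u,j}-V_jV_j'
\]
is a martingale difference sequence bounded by $2$. Expanding the product over the $k$ classes gives the identity
\begin{equation}\label{eq:expand}
Z_{tu}=\sum_{J\subseteq[k]}\sum_{a\in[m]^J}V[a]\,V'[a]\,N_a,\qquad N_a=\sum_{T:\,T_J=a}\sigma_{ii',T}\,\xi[T_{[k]\setminus J}].
\end{equation}
The coefficients of $N_a$ are $\cG$-measurable and have norm at most $A_{ii'}(a)$. There are $(m+1)^k$ pairs $(J,a)$. By Lemma~\ref{lem:chaos}, Markov's inequality and a union bound, the event
\[
\mathcal E=\big\{|N_a|\le e\,(C\sqrt q)^{k-|J|}A_{ii'}(a)\ \text{ for all }(J,a)\big\}
\]
satisfies $\widetilde P_\cG(\mathcal E^c)\le(m+1)^ke^{-q}$. Together with \eqref{eq:D}, this yields
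\[
P(\mathcal E^c)\le2^{b+1}\delta+\delta^{-2}(m+1)^ke^{-q}\le3p^{-k-1},
\]
on taking $\delta=2^{-b}p^{-k-1}$ and $q$ a large constant multiple of $L$.

On $\mathcal E^c$ we use $|Z_{tu}|\le\sqrt3\,m^k$. On $\mathcal E$ we use \eqref{eq:expand} and
\[
2|V[a]V'[a]|\le W_{ii'}(a)V[a]^2+W_{ii'}(a)^{-1}V'[a]^2 .
\]
Both $A_{ii'}(a)$ and $W_{ii'}(a)$ are $\cG$-measurable. So, after dropping the indicator of $\mathcal E$, we may use \eqref{eq:same} to replace $V$ and $V'$ by $v_t$ and $v_u$ in the expectation. Applying \eqref{eq:W}, we obtain
\begin{equation}\label{eq:pair}
\E|Z_{tu}|\le\frac Cp+C\sum_JL^{(k-|J|)/2}\,\E\sum_{a\in[m]^J}A_{ii'}(a)\Big\{\frac{R_{i'}(a)}{R_i(a)}v_t[a]^2+\frac{R_i(a)}{R_{i'}(a)}v_u[a]^2\Big\}.
\end{equation}

\medskip\noindent\emph{Step 4: summation over pairs.}
The vector $v_t$ in \eqref{eq:pair} is the same for every partner $u$. We can therefore sum the first term in braces over $u$ by \eqref{eq:schur}, and likewise the second over $t$. There are at most $2n$ candidates, two at each position. By \eqref{eq:v},
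\[
\sum_{t,u}\E|Z_{tu}|\le\frac{Cn^2}p+C\sum_J(Lm)^{(k-|J|)/2}\sum_t\E\|v_t\|^{2|J|}\le Cn\big(B+\sqrt{Lm}\big)^k,
\]
where we used $n\le p$. In view of \eqref{eq:Z}, this proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G^{(l)}$ be the law obtained from the first $l$ factors in \eqref{eq:G}. Let $\pi_l$ be the expectation of $\varphi$, averaged over $\theta$, when the post-change law is $G^{(l)}$. Thus $\pi_0=\E_0\varphi$ and $\pi_s=\bar\E_\nu\varphi$.

Fix $l\le s$ and condition on the first $l-1$ groups and signs. Each class has $m=\lfloor p/k\rfloor-l+1\ge p/(2k)$ unused coordinates. Under $G^{(l-1)}$, these coordinates are independent with law $F_0$. Attach to each unused coordinate $x_j$ of each post-change observation a sign $\eps_j$ with conditional mean $g(x_j)$, independently given the data. The maps $\kappa_{ii'}$ ignore these signs. Since $\int g\,dF_0=0$, the sign vector of each observation is uniform on $\{-1,1\}^{km}$.

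Multiplying the enlarged law by $1+r\eps[T]$ multiplies the law of the original observation by $1+r\prod_{j\in T}g(x_j)$. So, with $I=\{\nu+1,\dots,n\}$ and $\beta=m^{-k}\sum_T\beta_T$, the $l$th factor changes the conditional expectation of $\varphi$ by $\{\beta(\lambda)+\beta(-\lambda)\}/2-\beta(0)$. By Taylor's theorem and Proposition~\ref{prop:step},
\[
|\pi_l-\pi_{l-1}|\le Cn\lambda^2\Big(\frac{nb+\sqrt{Lm}}{m}\Big)^k\le Cn\lambda^2\Big\{\Big(\frac{nb}p\Big)^k+\Big(\frac Lp\Big)^{k/2}\Big\}.
\]
Summing over $l$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:r}]
Let $M$ list the values for all sets of $r$ positions and all choices of candidates. Then (M1) holds with $B=(2n)^{r-1}b$, and (M2) holds with $(2n)^{r-2}b$ in place of $b$. The test on each selected sample is still a function of $M$. The proof uses nothing else about $M$.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:known}}\label{app:upper}
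From here on, constants may depend on $(k,d,\alpha)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
We first show that $\|\cov_F(\chi)\|_F\le Cp^{k/2}$ for $F\in\cP$. For $k=1$, each row of this matrix has at most $d$ nonzero entries, each bounded by one. For $k\ge2$, we have $0\preceq\cov_F(\chi)\preceq\E_F\chi\chi^\top$, so
\[
\|\cov_F(\chi)\|_F^2\le\sum_{T,T'}(\E_F\chi_{T\triangle T'})^2 .
\]
The signs are centered, so $\E_F\chi_S=0$ if some block meets $S$ in exactly one coordinate. There are therefore at most $Cp^j$ sets $S$ of size $2j$ with $\E_F\chi_S\ne0$. Each equals $T\triangle T'$ for at most $Cp^{k-j}$ pairs $(T,T')$. This proves the claim.

The vectors $Y_1,\dots,Y_{n_0}$ are i.i.d. Their mean is $\mu=\E_F\chi-\E_G\chi$ and their covariance is $\Sigma=\cov_F(\chi)+\cov_G(\chi)$, with $G=F$ under $H_0$. We have $\|\Sigma\|_F\le K:=Cp^{k/2}$. Hence $\E U=\|\mu\|^2$ and
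\begin{equation}\label{eq:var}
\var U=\frac{2\|\Sigma\|_F^2}{n_0(n_0-1)}+\frac{4\mu^\top\Sigma\mu}{n_0}\le C\Big(\frac{K^2}{n^2}+\frac Kn\|\mu\|^2\Big).
\end{equation}
Under $H_0$ we have $\mu=0$, and Chebyshev's inequality bounds the rejection probability by $\alpha/2$ if the threshold is a large multiple of $K/n$. Under $H_1$ we have $\|\mu\|^2\ge s\lambda^2$. If this is a sufficiently large multiple of $K/n$, then $\|\mu\|^2/2$ exceeds the threshold and $P(U<\|\mu\|^2/2)\le\alpha/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
Use the statistic $U$ with $\chi=(\chi_{T_l})_{l\le s}$. The inner product $\langle\chi(x),\chi(y)\rangle$ equals $s$ minus twice the stated distance. The sets $T_l$ are disjoint, so each row of $\Sigma$ has at most $2kd$ nonzero entries. Thus \eqref{eq:var} holds with $K=C\sqrt s$, and the same argument applies when $s\lambda^2\ge C\sqrt s/n$.
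\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
Fix a batch and a $k$-set $T$. By Hoeffding's inequality, the difference of the two averages of $\chi_T$ deviates from its mean by $\lambda/2$ or more with probability at most $2\exp(-n_1\lambda^2/16)$. There are at most $p^{k+1}$ choices of batch and set. For large $C_1$, with probability at least $1-\alpha/4$ no such deviation occurs. On this event, the test accepts under $H_0$, and it rejects under $H_1$ provided that some sampled subset contains some $T_l$.

For large $C$, the hypothesis implies that $n_0\ge k$ and that there are at least $cn\lambda^2/\log p$ batches. Let $N$ count the sets $T_l$ contained in one sampled subset, and write $(x)_k$ for the falling factorial. Then
\[
\E N=s\frac{(n_0)_k}{(p)_k}\ge cs\Big(\frac np\Big)^k,\qquad \E N(N-1)=s(s-1)\frac{(n_0)_{2k}}{(p)_{2k}}\le(\E N)^2 .
\]
It follows that $P(N>0)\ge\E N/(1+\E N)\ge c\min\{1,s(n/p)^k\}$. The subsets are independent, so the probability that none contains a set $T_l$ is at most
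\[
\exp\Big[-\frac{cn\lambda^2}{\log p}\min\{1,s(n/p)^k\}\Big]\le\frac\alpha2
\]
for large $C$. The risk is therefore at most $\alpha$.
\end{proof}

\section{Proofs of Theorem \ref{thm:boundary} and the corollaries}\label{app:cons}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
For the lower bounds, take $F_0=N(0,1)$, let $g$ be the sign function, and let $\nu=\lfloor n/2\rfloor$. Then $F,G_\theta\in\cP$ and \eqref{eq:signal} holds. The risk of any test is at least $1-(\bar\E_\nu\varphi-\E_0\varphi)$.

We begin with (ii). In step $l$ of the proof of Theorem~\ref{thm:main}, the likelihood ratio of the whole sample is the average of $\prod_{i>\nu}\{1+\lambda w\chi_T(X_i)\}$ over $(T,w)$. The functions $\chi_T$ are centered and orthonormal. The variance of this likelihood ratio is therefore
\[
m^{-k}\Big\{\frac{(1+\lambda^2)^{n-\nu}+(1-\lambda^2)^{n-\nu}}2-1\Big\}\le m^{-k}\{\cosh(n\lambda^2)-1\}.
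\]
If $n\lambda^2\le1$, then taking square roots and summing over $l$ gives $|\bar\E_\nu\varphi-\E_0\varphi|\le Csn\lambda^2p^{-k/2}$ for every test. This is the lower bound in (ii). For the upper bound, use the energy test if $\psi_{\rm raw}=p^{k/2}/s$. Otherwise, compare the averages of every $\chi_T$ over the first and last $n_0$ observations, with threshold $\lambda/2$. Hoeffding's inequality and a union bound show that $n\lambda^2\ge C\log p$ suffices.

The upper bound in (i) follows from Theorem~\ref{thm:upper}. For the lower bound, if $(p/n)^k\le s$, then $\psi=\psi_{\rm raw}$ and (ii) applies. Otherwise $\psi=\min\{p^{k/2},(p/n)^k\}/s$. Since $b+\log p\le2b$, Theorem~\ref{thm:main} gives $\epsilon_b\le Cb^kn\lambda^2/\psi$, which is at most $\alpha$ for small $c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ordinal}]
Let $Q=p^5$. For a law $\mu$ on $\R$, define
\[
q_\mu(z)=\big(\lfloor Q\mu(-\infty,z)\rfloor,\ \lfloor Q\mu(-\infty,z]\rfloor\big).
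\]
Both components are nondecreasing in $z$, so the level sets of $q_\mu$ are intervals. A level set on which the components differ is a single point. Call a level set on which they agree \emph{flat}. A flat level set has $\mu$-measure at most $1/Q$. The values $q_\mu(z)$ and $q_\mu(z')$ determine the order of $z$ and $z'$, including a tie, unless both lie in the same flat level set. For independent $z,z'\sim\mu$, this exception has probability at most $1/Q$.

Let $X,X'\sim F$ be independent. Let $\mu$ be the law of $\rho(X,X')$, and $\mu_x$ the law of $\rho(x,X')$. For a pair $(x,y)$, record $q_\mu$, $q_{\mu_x}$ and $q_{\mu_y}$ at $\rho(x,y)$. This takes $b\le C\log p$ bits. Compare the distances of two disjoint pairs through $q_\mu$, and those of two pairs sharing the observation $X_i$ through $q_{\mu_{X_i}}$. Under the null law, the two distances are independent in the first case and conditionally independent given $X_i$ in the second. So the exception occurs in some comparison with null probability at most $n^4/Q\le1/p$.

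Let $\varphi'=1$ if the exception occurs in some comparison, and $\varphi'=\varphi$ otherwise. Then $\varphi'$ is a $b$-bit pairwise test, $\varphi\le\varphi'$, and $\E_0\varphi'\le\E_0\varphi+1/p$. Apply Theorem~\ref{thm:main} to $\varphi'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:location}]
For each $\nu\in\mathcal N$, apply Theorem~\ref{thm:main} to $\varphi_\nu=\mathbf 1\{|\widehat\nu-\nu|\le h\}$. Then average over $\nu$, using $\sum_\nu\varphi_\nu\le2h+1$.
\end{proof}

\section{Technical Appendix}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Condition on a value of $M$ that has probability $\pi>0$. The conditional density of $\eps$ with respect to the uniform law is $\ell=\prod_j(1+v_j\eps_j)$, and $\ell\le1/\pi$. Moreover,
\[
\E\big[(1+v_j\eps_j)^{-1/2}\mid M,\eps_1,\dots,\eps_{j-1}\big]=\frac{\sqrt{1+v_j}+\sqrt{1-v_j}}2\le1-\frac{v_j^2}8\le e^{-v_j^2/8}.
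\]
Iterating gives $\E[e^{\|v\|^2/8}\ell^{-1/2}\mid M]\le1$, so $\E[e^{\|v\|^2/8}\mid M]\le\pi^{-1/2}$. Summing over the values of $M$, we get $\E e^{\|v\|^2/8}\le\sum\pi^{1/2}\le2^{B/2}$. Thus $P(\|v\|^2>4B+y)\le e^{-y/8}$ for $y\ge0$, which implies the moment bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
For a value $c$ with $\pi_c=P(\kappa=c)>0$, let $\omega_c(x)=P\{\kappa(x,Y)=c\}$ and $\omega_c'(y)=P\{\kappa(X,y)=c\}$. With respect to the unconditional laws, the conditional joint law has density $\mathbf 1\{\kappa=c\}/\pi_c$, and its marginals have densities $\omega_c/\pi_c$ and $\omega_c'/\pi_c$. The latter are almost surely positive under the conditional law. Hence
\[
D_c(x,y)=\frac{\pi_c\,\mathbf 1\{\kappa(x,y)=c\}}{\omega_c(x)\,\omega_c'(y)} .
\]
If $D_\kappa(X,Y)>\delta^{-2}$, then $\omega_\kappa(X)<\delta$ or $\omega_\kappa'(Y)<\delta$. The first event has probability $\E\sum_c\omega_c(X)\mathbf 1\{\omega_c(X)<\delta\}\le2^b\delta$, and the same bound holds for the second.
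\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chaos}]
We use induction on $|K|$, the case $K=\emptyset$ being trivial. Let $c=\max K$ and write the sum as $\sum_{j\le m}H_j\xi^c_j$. Each $H_j$ is a sum of the same type over the classes in $K\setminus\{c\}$, and is determined before class $c$ begins. Conditionally on the past at that time, Azuma's inequality bounds the $L^q$ norm of the sum by $C\sqrt q\,(\sum_jH_j^2)^{1/2}$. By Minkowski's inequality in $L^{q/2}$,
\[
\Big\|\sum_jH_j\xi_j^c\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_j\|H_j\|_{L^q}^2\Big)^{1/2}.
\]
The induction hypothesis, applied to each $H_j$, completes the proof.
\end{proof}

\end{document}
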